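# Constrained fractional programs and their approximability under exact volume constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering with prior knowledge leads to programs in which a sum of local costs, divided by a function of the cluster volumes, is minimized under local constraints and volume constraints. Tight continuous relaxations respect such constraints but come without an approximation ratio. We determine which of these programs can be approximated, for *every* finite set of labels and *every* finite set of local cost functions. If the underlying feasibility problem is tractable, a deterministic quasi-polynomial algorithm finds a solution that satisfies all constraints *exactly* and is within a polylogarithmic factor of the optimum. Otherwise even an exponential factor is NP-hard. For two labels and for unique games, we obtain the factor $O(\log n)$ in polynomial time.

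## 1. Introduction

Many clustering criteria weigh the cost of separating related objects against the sizes of the resulting groups. In applications they are combined with prior knowledge. Some of it is local, such as seeds or must-link and cannot-link pairs (Rangapuram & Hein, 2012). Some is global, such as a bound on the volume of a cluster (Mahoney et al., 2012).

Bühler et al. (2013) treated both kinds at once. They showed that constrained ratios of non-negative set functions have tight continuous relaxations, and they gave a descent method that preserves feasibility. The method does not bound the distance to the optimum. This raises the question of which kinds of prior knowledge allow a solution that is both feasible and provably good.

For graph cuts with a prescribed volume, Feige & Krauthgamer (2002) obtained a polylogarithmic ratio, and Räcke (2008) obtained $O(\log n)$. Work on more general local constraints has concentrated on the fraction of satisfied constraints (Raghavendra & Tan, 2012; Guruswami & Lee, 2014; Ghoshal & Lee, 2022). Guarantees of that type do not bound the ratio when the optimal cost is very small, as it is for a good cluster.

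Feasibility is well understood. Creignou et al. (2010), for two labels, and Bulatov & Marx (2010), in general, determined the local constraints for which a labeling with prescribed class sizes can be found efficiently. However, tractable feasibility usually says little about approximation. Horn formulas and linear equations modulo two are easy to solve, but minimizing the number of violations within a factor $2^{\log^{1-\varepsilon}n}$ is quasi-NP-hard (see Khanna et al., 2001).

We prove that this intermediate behaviour disappears in the presence of volume constraints. Whenever feasibility is tractable, the optimum can be approximated within a polylogarithmic factor in quasi-polynomial time, without relaxing any constraint.

## 2. Fractional programs with local and global constraints

Let $D$ be a finite set of labels. A *language* $\Gamma$ is a finite set of functions $f:D^r\to\mathbb Q_{\ge0}\cup\{\infty\}$, of any arities. For a labeling $x:V\to D$ of $n$ variables, put

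$$\widehat R(x)=\sum_{e=1}^m w_e\,f_e(x_{V_e}),\qquad \mathrm{vol}(x)=\sum_{v\in V}g_v(x_v)\in\mathbb Z^K .$$

Here $f_e\in\Gamma$, $V_e$ is a tuple of variables, the weights $w_e>0$ are rationals written in binary, and $K$ is fixed. The value $\infty$ expresses a hard local constraint. The problem $\mathrm{FP}(\Gamma)$ is

$$\min_{x}\ \frac{\widehat R(x)}{\widehat S(\mathrm{vol}(x))}\qquad\text{subject to}\quad \widehat R(x)<\infty,\quad \mathrm{vol}(x)\in\mathcal M. \tag{1}$$

The set $\mathcal M\subset\mathbb Z^K$ and the positive function $\widehat S$ on $\mathcal M$ are arbitrary and are given as tables.

We put $N=n+m+\sum_{v,a}\|g_v(a)\|_1$. Thus volumes are counted in unary, since otherwise feasibility would contain subset sum. Running times omit a factor polynomial in the input length. A *$\rho$-approximation* returns a feasible labeling within a factor $\rho$ of the optimum whenever a feasible labeling exists.

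**Constrained balanced graph cuts.** For $D=\{0,1\}$ a labeling is a set, and (1) is a fractional set program. Weighted equality constraints give the cut. Hard unary constraints, equalities and disequalities give seeds, must-links and cannot-links. For unary volumes, this covers the local normalized cut problem of Bühler et al. (2013) and its extension by pairwise constraints. Their general density objective is not of the form (1).

**Clustering with a taxonomy.** Suppose the labels are the leaves of a rooted tree, all at the same depth. A constraint may ask that two objects have the same ancestor at a given depth. Each depth then has its own graph, and the graphs interact through the volumes.

Three labels $a,b,c$, with coarse classes $\{a,b\}$ and $\{c\}$, already show the difficulty. Arrange the objects in a matrix, with coarse constraints along rows and fine constraints along columns. Each row chooses a coarse class, and each column chooses between $a$ and $b$. The volume of label $b$ is *bilinear* in these choices. Replacing each graph by a tree therefore does not lead to a dynamic program.

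**Contributions of this paper.** Theorem 1 divides all finite languages into those with a polylogarithmic ratio and those with no useful ratio. Its hardness part follows directly from Bulatov & Marx (2010), and the algorithm is the new part. The main tool is Theorem 3, which lets us replace bilinear volumes by linear ones and repair the resulting error exactly.

Theorem 4 gives the ratio $O(\log n)$ in polynomial time for all tractable set programs of the form (1). Theorem 5 locates the boundary of constant-factor approximability.

## 3. Approximability of fractional programs with constraints

For $f\in\Gamma$, let $\mathrm{Zero}(f)$ be the set of tuples of value zero and $\mathrm{Fin}(f)$ the set of tuples of finite value. Let $\mathrm{Rel}(\Gamma)$ be the collection of all these relations. A ternary operation *preserves* a relation if applying it coordinatewise to three tuples of the relation gives a tuple of the relation.

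**Definition 1.** A ternary operation $\mu$ is

- a *majority* operation if $\mu(a,a,b)=\mu(a,b,a)=\mu(b,a,a)=a$,
- a *Mal'tsev* operation if $\mu(a,b,b)=\mu(b,b,a)=a$,
- *conservative* if $\mu(a,b,c)\in\{a,b,c\}$.

A set of relations is *admissible* if it is preserved by a majority operation and by a conservative Mal'tsev operation. A language $\Gamma$ is admissible if $\mathrm{Rel}(\Gamma)$ is.

Both examples above are admissible. For a taxonomy, look at the first depth at which the three arguments do not all agree. If two of them agree there, the majority operation returns the first of these two and the Mal'tsev operation returns the remaining argument. In all other cases both operations return their first argument.

We use two known results.

**Proposition 1** (Bulatov & Marx, 2010). *Fix a finite set of relations on $D$. Consider the problem of deciding whether a conjunction of constraints from this set has a solution in which each label occurs a prescribed number of times. This problem is in P if the set is admissible, and it is NP-complete otherwise.*

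**Proposition 2** (Baker & Pixley, 1975). *A relation preserved by a majority operation is the conjunction of its projections onto at most two coordinates.*

Our main result is the following.

**Theorem 1.** *Let $\Gamma$ be a finite language.*

*(a) If $\Gamma$ is admissible, then $\mathrm{FP}(\Gamma)$ has a deterministic $(\log N)^{O(1)}$-approximation with running time $2^{(\log N)^{O(1)}}$. This remains true if arbitrary non-negative unary terms are added to $\widehat R$.*

*(b) Otherwise it is NP-hard to approximate $\mathrm{FP}(\Gamma)$ within $2^N$, even if $\widehat S=1$ and the volume constraint only prescribes how often each label occurs.*

The proof of (a) is an induction on the number of labels. It needs a setting in which different variables may have different label sets, and in which a label may offer several volumes.

**Definition 2.** A *sort* is a finite non-empty set with a conservative Mal'tsev operation. A *system* consists of:

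- variables $v$ with sorts $D_v$;
- constraints on pairs of distinct variables $u,v$, each with a weight in $\mathbb N\cup\{\infty\}$ and a relation in $D_u\times D_v$ that is *closed*, meaning preserved by the operations of the two sorts;
- a finite abelian group $\mathbb G$, *tables* $T_v(a)\subseteq\mathbb G$ for $a\in D_v$, and a *target* $t\in\mathbb G$.

A *solution* is a labeling $x$ together with one entry from each $T_v(x_v)$, such that the entries sum to $t$. Its *cost* is the total weight of violated constraints. The system has *size at most $\lambda$*, where $\lambda\ge2$, if the numbers of variables and constraints, the finite weights and $|\mathbb G|$ are all at most $2^\lambda$.

A *congruence* is a closed equivalence relation. Quotients by congruences and non-empty subsets of sorts are again sorts. In particular, any unary constraint can be written as a constraint with a new variable that has one label. New variables have the table $\{0\}$ for each label unless stated otherwise.

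**Theorem 2.** *For every $k$ there are a polynomial $\rho_k\ge1$ and a deterministic algorithm with the following property. Its input is a system of size at most $\lambda$ whose sorts have at most $k$ elements, and an integer $0\le B\le2^\lambda$. It runs in time $2^{\mathrm{poly}(\lambda)}$. If some solution has cost at most $B$, it returns a solution of cost at most $\rho_k(\lambda)B$.*

Sections 4 and 5 prove Theorem 2. We first derive the main result from it.

**Proof of Theorem 1.** Choose constants $0<a\le b$ such that all positive finite values of functions in $\Gamma$ lie in $[a,b]$.

(a) It suffices to approximate $\min\{\widehat R(x):\mathrm{vol}(x)=t\}$ for each $t\in\mathcal M\cap[-N,N]^K$. Take $\mathbb G=\mathbb Z_{2N+1}^K$ and the singleton tables given by $g_v$.

For each term $e$, impose the unary and binary projections of $\mathrm{Fin}(f_e)$ with weight $\infty$, and those of $\mathrm{Zero}(f_e)$ with weight $w_e$. A projection onto two occurrences of the same variable is treated as a unary constraint. An additional unary term is represented by one constraint for each label. By Proposition 2, the violated weight is within a constant factor of $\widehat R$. Let $m'$ be the number of constraints.

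Let $x^*$ be optimal for $t$. Guess the largest weight $w$ that it violates. Raise all larger weights to $\infty$, and replace each other weight $c$ by $\lceil m'c/w\rceil$. If $x^*$ violates nothing, raise all weights to $\infty$.

The new cost of any labeling is at least $m'/w$ times its old cost. The new cost $B$ of $x^*$ is at most $2m'/w$ times its old cost, and $B\le m'^2$. We try all $w$ and $B$ and apply Theorem 2 with $\lambda=O(\log N)$.

(b) Take an instance of the problem in Proposition 1 over $\mathrm{Rel}(\Gamma)$, with $m$ constraints. Represent a constraint $\mathrm{Fin}(f)$ by the term $f$ with weight one. Represent a constraint $\mathrm{Zero}(f)$ by the term $f$ with weight larger than $2^Nmb/a$.

If the instance is satisfiable, the optimum is at most $mb$. A $2^N$-approximation then gives value zero to every heavy term, so it satisfies the instance. $\square$

## 4. Absorbing errors in a sum

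Our algorithm will account for the table entry of a variable at a neighbouring variable, which normally has the same label. Where the two disagree, the accounting is wrong. This section shows how to prepare for a limited number of such errors without knowing the solution.

Let $J$ be a set of *items*, each with a non-empty set of values $S_j\subseteq\mathbb G$. A *pattern* on $R\subseteq J$ is a choice of $s_j\in S_j$ for $j\in R$. We write $s(X)=\sum_{j\in X}s_j$. For $C\subseteq\mathbb G$, we write $iC$ for the $i$-fold sumset, with $0C=\{0\}$. Fix an integer $q\ge0$, and assume $|J|,|\mathbb G|,q\le2^\lambda$.

**Definition 3.** A *model* consists of reference values $r_j\in S_j$ for all $j\in J$, a set $C\subseteq\mathbb G$ containing $0$, a set $E\subseteq J$, and a vector $\gamma\in\mathbb G^H$. We require that every element of $2qC$ is the sum of some subset of the coordinates of $\gamma$.

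Let $S_j^+$ be the set of pairs $(s,\delta)\in S_j\times\mathbb G^H$ such that $\delta$ has at most one non-zero coordinate and $s+\delta_\iota\in S_j$ for every $\iota$.

The model *fits* a pattern $s$ on $R$ with slack $P$ if there are pairs $(s_j^\circ,\delta_j)\in S_j^+$, for $j\in R$, such that:

- **(M1)** $s^\circ(R)=s(R)$ and $\sum_{j\in R}\delta_j=\gamma$.
- **(M2)** For $j\in R\setminus E$ we have $\delta_j=0$ and $s_j^\circ-r_j\in C$.
- **(M3)** $|R\cap E|\le Pq$, and $s_j^\circ\ne s_j$ for at most $Pq$ items.

A pair $(s,\delta)$ offers to change the value $s$ to $s+\delta_\iota$ if coordinate $\iota$ is called. The equation $\sum_j\delta_j=\gamma$ is therefore a *linear* certificate that the total can be corrected by any element of $2qC$. Reserving such a flexible part in advance is the idea of the absorption method (Rödl et al., 2006).

**Theorem 3.** *There is $P=\mathrm{poly}(\lambda)$ such that one can compute, in time $2^{\mathrm{poly}(\lambda)}$, a list of models with $H\le\mathrm{poly}(\lambda)$ that has the following property. Every pattern on every subset of $J$ is fitted with slack $P$ by some model in the list.*

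The proof needs a lemma saying that patterns with little flexibility have short descriptions. It combines the halving algorithm (Littlestone, 1988) with compression by majority votes (Freund, 1995; Moran & Yehudayoff, 2016). Alon et al. (2021) use such compression for partial concept classes.

Put $\ell=\max\{1,\lceil\log_2|\mathbb G|\rceil\}$, and fix orders on $J$ and $\mathbb G$. For $X\subseteq J$ and an attainable total $\sigma$, let $c_{X,\sigma}$ be the lexicographically first pattern on $X$ with sum $\sigma$. A pattern $s$ on $R$ is *$C$-stable* if

$$c_{X,s(X)}(j)-s_j\in C\qquad\text{whenever } j\in X\subseteq R,\ |X|\le4\ell .$$

**Lemma 1.** *Let $C=-C$ contain $0$. In time $2^{\mathrm{poly}(\lambda)}$ one can compute a list of patterns on $J$ such that, for every $C$-stable pattern $s$ on any set $R$, some member $r$ satisfies $s_j-r_j\in4C$ for all $j\in R$.*

**Proof.** A *rule* consists of a position $p\le4\ell$, items $j_i$ for the other positions $i\le 4\ell$, and values $a_i\in\mathbb G$ for $i<p$. It makes a prediction for an item $j$ as follows. Put $j_p=j$ and $X=\{j_1,\dots,j_{4\ell}\}$. Call an attainable total $\sigma$ *alive* if $c_{X,\sigma}(j_i)-a_i\in C$ for all $i<p$. Predict the first $a\in S_j$ such that $c_{X,\sigma}(j)-a\in C$ for more than half of the alive totals. If there is none, predict the first element of $S_j$.

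Fix a $C$-stable pattern $s$ on $R\neq\emptyset$. Call a prediction for $j$ *wrong* if it is outside $s_j+2C$. Take any sequence $j_1,\dots,j_{4\ell}$ in $R$, put $a_i=s_{j_i}$, and let $p$ increase. By stability, the total $s(X)$ is always alive.

If more than half of the alive totals survive position $p$, then $s_{j_p}$ is a candidate for the prediction. Two majorities intersect, so the prediction at this position is not wrong. Each wrong prediction therefore halves the number of alive totals, and at most $\ell$ of the $4\ell$ predictions are wrong.

Draw the items independently from an arbitrary distribution on $R$, and draw $p$ uniformly. By averaging, some rule is wrong with probability at most $1/4$ under that distribution. The minimax theorem gives a distribution on rules under which each item of $R$ is predicted wrongly with probability at most $1/4$. By Hoeffding's inequality and a union bound, there are $\lceil8\ln|J|\rceil+1$ rules such that, for every $j\in R$, more than half of their predictions lie in $s_j+2C$.

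For each tuple of this many rules, let $r_j$ be the first $a\in S_j$ such that more than half of the predictions lie in $a+2C$. If there is none, use the first element of $S_j$. For the tuple just found, intersecting the two majorities gives $s_j-r_j\in4C$ on $R$.

There are $2^{\mathrm{poly}(\lambda)}$ tuples. Each rule can be evaluated in time $2^{\mathrm{poly}(\lambda)}$ by enumeration. $\square$

We also use dissociated sequences, as in Chang (2002). A sequence in $\mathbb G$ is *dissociated* if its subset sums are distinct, so its length is at most $\ell$. Its *span* consists of its combinations with coefficients in $\{0,\pm1\}$. If appending $d$ to a dissociated sequence destroys this property, then $d$ lies in the span.

**Proof of Theorem 3.** For $q=0$, take $C=\mathbb G$, $E=\emptyset$, $H=0$ and any references. Let $q\ge1$, and fix a pattern $s$ on $R$. We construct a fitting model and then check that it can be enumerated.

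*Step 1: references and corrections.* A *gadget* is a set $X\subseteq R$ of at most $4\ell$ items together with a value $d$ such that both $s(X)+d$ and $s(X)-d$ are attainable on $X$.

Perform $32\ell q$ rounds. In each round choose an inclusion-maximal family of gadgets that are disjoint from each other and from all earlier gadgets, and whose values are dissociated. Let $U$ be the set of all items used, so that

$$u:=|U|\le128\ell^3q .$$

Let $C_0$ be the set of values of gadgets contained in $R\setminus U$. By maximality, each $d\in C_0$ lies in the span of every round. Hence the items of any one round can be changed so that their total changes by $d$, and also so that it changes by $-d$.

Choose a maximal dissociated sequence $d_1,\dots,d_h$ in $C_0$, and let $C_1\supseteq C_0$ be its span.

The restriction of $s$ to $R\setminus U$ is $C_1$-stable. To see this, let $j\in X\subseteq R\setminus U$ with $|X|\le4\ell$, and put $d=c_{X,s(X)}(j)-s_j$. Changing only item $j$ to its value in $c_{X,s(X)}$ adds $d$ to the total. Changing all the other items of $X$ instead adds $-d$. Thus $d\in C_0$.

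Put $C=4C_1$. Lemma 1 gives references with $s_j-r_j\in C$ on $R\setminus U$.

Let the coordinates of $\gamma$ be $\pm2^bd_i$, for $i\le h$ and $0\le b\le\log_2(8q)$. An element of $2qC$ is a combination of the $d_i$ with coefficients of absolute value at most $8q$. By binary expansion it is a subset sum of $\gamma$.

Assign $2^b$ rounds to each coordinate $\pm2^bd_i$, using no round twice. This needs at most $2h\cdot16q\le32\ell q$ rounds. Each assigned round can produce $\pm d_i$, and we record its changes in that coordinate of the vectors $\delta_j$. We obtain $(s_j,\delta_j)\in S_j^+$ with $\sum_j\delta_j=\gamma$ and $\delta_j=0$ outside $U$.

The choice $E=U$ would now fit $s$, but $U$ may have no short description. We move the exceptional items into a set that has one.

*Step 2: locating the exceptional items.* In the group $\mathbb G'=\mathbb G\times\mathbb G^H\times\mathbb Z_{|J|+1}$, give item $j$ the values

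$$\{(a,0,0):a\in S_j\cap(r_j+C)\}\ \cup\ \{(a,\delta,1):(a,\delta)\in S_j^+\}.$$

Call values of the second kind *special*. Step 1 gives a pattern on $R$ that is special exactly on $U$. By the last coordinate, every pattern on $R$ with the same sum has exactly $u$ special items.

Since $\log|\mathbb G'|\le\mathrm{poly}(\lambda)$, we can apply Lemma 1 in $\mathbb G'$ with the set $\{0\}$. Let $\mathcal L$ be the resulting list. If a pattern is lexicographically first among those with its domain and sum, then so is each of its restrictions. Such a pattern is $\{0\}$-stable, so some member of $\mathcal L$ extends it.

Put $M=4u+\lceil8\ln|\mathcal L|\rceil+1$, and start with $E=J$. We maintain that all special items of the current pattern lie in $E$. While $|R\cap E|>M$, do the following.

1. Choose $X\subseteq R\cap E$ of size $M$ such that every member of $\mathcal L$ that is special on more than half of $R\cap E$ is special on more than $u$ items of $X$.
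2. On the union of $X$ and the special items, replace the current pattern by the lexicographically first pattern with the same sum. Let $\pi\in\mathcal L$ extend this new partial pattern.
3. Remove from $E$ all items on which $\pi$ is not special.

The set $X$ exists. For a uniformly random $M$-subset, Hoeffding's inequality bounds the failure probability for each member of $\mathcal L$ by $e^{-M/8}<1/|\mathcal L|$.

All special items remain in $E$. Moreover, $\pi$ is special on at most $u$ items of $X$, and hence on at most half of $R\cap E$. So there are at most $\lambda$ iterations, and at most $\lambda(M+u)$ items change.

The final pattern satisfies (M1) and (M2). Since $M\le\mathrm{poly}(\lambda)\,q$, it also satisfies (M3).

Finally, the model is determined by $d_1,\dots,d_h$, by one member of the list for $C_1$, and by at most $\lambda$ members of $\mathcal L$. Each list depends only on the preceding choices. All possibilities can be enumerated in time $2^{\mathrm{poly}(\lambda)}$. $\square$

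## 5. Minimization under exact volume constraints

Fix $k\ge2$. Constants in this section may depend on $k$. A variable is *big* if its sort has $k$ elements, and *small* otherwise. We first arrange the big variables in a shallow forest. We then remove them from the leaves upwards, using Theorem 3.

The following facts also underlie the work of Bulatov & Marx (2010).

**Lemma 2.** *(a) A closed binary relation is a union of blocks $A_i\times B_i$, with the $A_i$ pairwise disjoint and the $B_i$ pairwise disjoint. The $A_i$ are the classes of a congruence on their union.*

*(b) If classes of two congruences of a sort intersect, then one contains the other.*

**Proof.** (a) If $(a,b),(a',b),(a',b')$ are in the relation, the Mal'tsev operations give $(a,b')$. This yields the blocks. Having a common partner is a closed relation, so it is a congruence.

(b) Suppose classes of $\alpha$ and $\beta$ share $b$, while $a$ lies only in the first and $c$ only in the second. Then $\mu(a,b,c)$ is $\alpha$-equivalent to $\mu(b,b,c)=c$ and $\beta$-equivalent to $\mu(a,b,b)=a$. It is therefore none of $a,b,c$, which contradicts conservativity. $\square$

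The next lemma is the theorem of Räcke (2008). We recall its proof because we need a bound on the depth.

**Lemma 3.** *Let $G$ be a multigraph with $n$ vertices and positive integer edge weights of total $W$. In time $\mathrm{poly}(n,W)$ one can compute a list of rooted forests of depth $O(\log(nW))$, with one tree for each component of $G$, that has the following properties.*

*The leaves are the vertices of $G$. Each node is mapped to a leaf below it, and each forest edge $\tau$ is mapped to a path $P_\tau$ in $G$ between the images of its ends. Let $c_\tau$ be the weight of the edges of $G$ with exactly one end below $\tau$. For every edge set $F$, some forest in the list satisfies*

$$\sum_{\tau:\,P_\tau\cap F\ne\emptyset}c_\tau\le O(\log n)\,c(F).$$

**Proof.** Put $\mathrm{load}(e)=\sum_{\tau:e\in P_\tau}c_\tau$. Given a probability vector $p$ on the edges, use the lengths $l_e=(p_e+1/|E(G)|)/c_e$. Then $\sum_ec_el_e=2$, and the ratio of any two positive finite distances is polynomially bounded.

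Apply the deterministic algorithm of Fakcharoenphol et al. (2004) to each component. It gives a hierarchical decomposition with geometrically decreasing diameter bounds, and hence of depth $O(\log(nW))$. Its tree metric satisfies $\sum_ec_ed_T(e)\le O(\log n)\sum_ec_el_e$. With shortest paths as the $P_\tau$, we get

$$\sum_ep_e\frac{\mathrm{load}(e)}{c_e}\le\sum_\tau c_\tau\,l(P_\tau)=O\Big(\sum_ec_ed_T(e)\Big)=O(\log n).$$

The ratios $\mathrm{load}(e)/c_e$ are polynomially bounded. Multiplicative weights (see Arora et al., 2012) therefore gives polynomially many forests whose average load on each edge $e$ is $O(\log n)c_e$. Sum over $e\in F$ and take the best forest. $\square$

**Definition 4.** A *forest system* is a system whose constraints involve only small variables, and in which each big variable $v$ has:

- a partition of $D_v$ into *classes*, and a small variable $z_v$, its *port*, whose labels are these classes;
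- a *parent* $p(v)$, which is either a big variable with the same sort and partition, or a small variable whose labels form a subset of $D_v$;
- a weight $c_v$, which is zero or a power of two.

The parent relation is acyclic. We write $z_v$ also for the label of the port. Solutions are required to satisfy $x_v\in z_v$.

A big variable $v$ is *cut* if $x_v\ne x_{p(v)}$, and it is a *hole* if $x_{p(v)}\notin z_v$. Every hole is cut. The *cut weight* of a solution is the sum of $c_v$ over the cut variables.

Whether $v$ is a hole depends only on $z_v$ and on the small parent or the parent's port. We require a separate constraint of weight $c_v$ that is violated exactly when $v$ is a hole.

**Lemma 4.** *From a system of size at most $\lambda$ with finite weights, one can compute $2^{O(\lambda)}$ forest systems of size and depth $O(\lambda)$, in time $2^{O(\lambda)}$, such that:*

*(i) A finite-cost solution of any of them gives a solution of the original system whose cost is at most its cost plus its cut weight.*

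*(ii) If the original system has a solution of cost at most $B$, one of them has a solution whose cost plus cut weight is at most $B_1=O(\lambda^2)B$.*

**Proof.** We apply five transformations. None of them decreases the violated weight of any labeling, which gives (i). For (ii), we follow a fixed solution $x^*$.

*Step 1: reducible sorts.* For a big sort $D_v$, let $\alpha_1,\dots,\alpha_s$ be its congruences other than equality, and let $\theta_v$ be their intersection.

Suppose that $\theta_v$ is equality. Replace $v$ by $s$ small variables with sorts $D_v/\alpha_i$. Require with infinite weight that their labels intersect pairwise. By Lemma 2(b), such labels form a chain, so they are the classes $[a]_i$ of a unique $a\in D_v$. The smallest of these classes is $\{a\}$. For each $a$, put $T_v(a)$ on one such singleton label.

Replace each relation $R$ at $v$ by the $s$ relations $\{([a]_i,b):(a,b)\in R\}$, each with the old weight. Their conjunction is $R$, again because one class is a singleton. The cost grows by at most a constant factor.

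For every remaining big variable, $\theta_v$ is not equality, and it is contained in every congruence other than equality.

*Step 2: bijections.* Apply Lemma 3 to the graph of those positive-weight constraints that are bijections between big variables. Make each inner node a new variable with the sort of its image. Give each forest edge $\tau$ the weight $c_\tau$ and the composition of the bijections along $P_\tau$.

Closed bijections are isomorphisms of sorts. We may thus rename labels so that each tree has one sort and all forest edges are equality constraints.

An original bijection now reads $x_v=\pi(x_u)$, where $\pi$ is a permutation. Replace it by the unary constraint $\pi(x_u)=x_u$, with the same weight. If the old constraint is violated, then either the new one is violated or $x_u\ne x_v$. In the second case a forest edge between $u$ and $v$ is violated, and its weight includes the old weight.

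Extend $x^*$ by giving each node the label of its image, before the renaming. A forest edge is violated only if its path contains a violated constraint. For a suitable forest, these edges have weight $O(\lambda)B$. A new unary constraint is violated only if the old constraint is violated or $x_u^*\ne x_v^*$. The total cost is therefore $O(\lambda)B$.

*Step 3: other constraints.* Discard constraints of weight zero that are not forest edges. Consider a remaining constraint that is not a forest edge and has a big end $v$. Let $A$ be its projection onto $D_v$.

If $A=D_v$, the congruence in Lemma 2(a) is not equality, since $k$ blocks would make the relation a bijection between big variables. The constraint then depends only on the $\theta_v$-class of $x_v$. The same is true if $A$ is empty.

Otherwise, move this end of the constraint to a new small variable $y$ with sort $A$. Add the constraint $x_v=y$ with the same weight, and call it a *tie of sort $A$*. Set $y^*=x_v^*$ whenever $x_v^*\in A$. The cost of $x^*$ at most triples.

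*Step 4: ties.* Process the forest with children before parents. At a node $v$, let $c$ be the weight of the edge to its parent, with $c=0$ at a root. Let $\omega$ be the total weight of the ties now at $v$. Let $A$ be the sort with the largest total tie weight $\omega_A$, so that $\omega\le2^k\omega_A$. If there are no ties, let $A$ be any singleton.

- If $\omega_A<c$, move all these ties to the parent and add $\omega$ to the weight of the edge.
- If $\omega_A\ge c$, create a small variable $y$ with sort $A$, and replace $x_v$ by $y$ in all these ties. They become constraints between small variables. Replace the parent edge, if there is one, by a tie of weight $c$ between the old parent and $y$. Make $y$ the parent of $v$, with edge weight $\omega+c$.

In both cases the cost is unchanged if $v$ agrees with its new parent. Otherwise the new edge pays for all constraints that were moved.

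Set $y^*=x_v^*$ whenever possible. Let $b_v$ be the weight of the ties at $v$ that $x^*$ violates when $v$ is processed. Let $\varepsilon_v=c$ if $x^*$ violates the old parent edge, and $\varepsilon_v=0$ otherwise.

The ties handed to the old parent have violated weight at most $b_v+2^k\varepsilon_v$. In the first case this follows from $\omega\le2^kc$. In the second case it follows because $x_v^*\notin A$ implies $b_v\ge\omega_A\ge c$. By induction, $b_v$ is at most $2^k$ times the weight of the ties and edges originally violated in the subtree of $v$. The depth is $O(\lambda)$, so $\sum_vb_v=O(\lambda^2)B$.

The constraints left behind at $v$ have violated weight at most $(1+2^k)\varepsilon_v$ in the first case. In the second case their violated weight is $b_v$ if $x_v^*\in A$, and at most $2\omega+c\le3\cdot2^kb_v$ otherwise. Hence the total cost is $O(\lambda^2)B$.

*Step 5: ports.* Give each big variable a port with sort $D_v/\theta_v$. This sort is small by Step 1. Apart from the forest edges, every constraint at $v$ depends only on the class of $x_v$, so we move it to the port.

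Round the positive forest weights up to powers of two, and add the hole constraints, which are closed relations. The forest edges are from now on counted in the cut weight. This step loses only a constant factor. $\square$

The next lemma removes a set of leaves at once. The group is written as $\mathbb G\times\mathbb H$, with the tables of all big variables contained in $\mathbb G\times\{0\}$. Theorem 3 is applied only to $\mathbb G$, while its long certificates are stored in $\mathbb H$. This keeps the growth of the size additive when the lemma is iterated.

**Lemma 5.** *Consider such a forest system, with $|\mathbb G|$ and the number of big variables at most $2^\lambda$. Let $\Lambda$ be a set of childless big variables with a common weight $c$, and let $Q\ge0$. One can compute $2^{\mathrm{poly}(\lambda)}$ forest systems, each obtained by deleting $\Lambda$ and changing only the group, tables and target, such that:*

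*(i) If the old system has a solution of cut weight at most $Q$, one of the new systems has a solution with the same labels outside $\Lambda$.*

*(ii) The labeling of any solution of cost at most $Q$ of a new system extends to a solution of the old system in which $\Lambda$ contributes at most $\mathrm{poly}(\lambda)Q$ to the cut weight.*

*The factor $\mathbb G$ becomes $\mathbb G\times\mathbb Z_{|\Lambda|+1}$, and $\log|\mathbb H|$ grows by at most $\mathrm{poly}(\lambda)$. These bounds do not depend on $Q$. The computations take time $2^{\mathrm{poly}(\lambda)}$ times a polynomial in $|\mathbb H|$ and the length of the system.*

**Proof.** Let $q\le|\Lambda|$ be the largest integer with $qc\le Q$. The items are the pairs $j=(v,Z)$, with $v\in\Lambda$ and $Z$ a class, for which

$$S_j=\bigcup_{a\in Z}T_v(a)$$

is non-empty. Choose a model $(r,C,E,\gamma)$ from the list of Theorem 3.

We add three new coordinates to the group. A *change counter* modulo $|\Lambda|+1$ is added to $\mathbb G$. An *exception counter* with the same modulus and a *certificate* in $\mathbb G^H$ are added to $\mathbb H$.

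For each $v\in\Lambda$, we add the following sets, in the sense of sumsets, to the tables of its port and its parent. Coordinates that are not mentioned are zero.

*At the port, for the label $Z$,* put $j=(v,Z)$.

- If $j$ is not an item, use the empty set.
- If $j\notin E$, use the single value $r_j$.
- If $j\in E$, allow each $(s,\delta)\in S_j^+$. It contributes the value $s$, the certificate $\delta$ and one exception.

*At the parent, for the label $a$,* put $j'=(v,[a])$, where $[a]$ is the class of $a$.

- If $j'$ is not an item, or if $j'\in E$, use $\{0\}$.
- Otherwise, allow each $s\in S_{j'}\cap(r_{j'}+C)$. It contributes the value $s-r_{j'}$. It also counts one change if $s\notin T_v(a)$.

Choose $e^*\in qC$ and integers $n_1,n_2\in[0,|\Lambda|]$ with $n_1\le(P+1)q$ and $n_2\le Pq$. The new target is $t-e^*$ in the old coordinates, together with $n_1$ changes, $n_2$ exceptions and the certificate $\gamma$. We enumerate all these choices.

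(i) At most $q$ members of $\Lambda$ are cut in the given solution. Its entries form a pattern $s$ on $R=\{(v,z_v):v\in\Lambda\}$. Take a model that fits it, with pairs $(s_j^\circ,\delta_j)$. For $j\in R\cap E$, use this pair at the port.

If $v$ is not a hole, then $j'=j$. In this case use $s_j^\circ$ at the parent when $j\notin E$, which (M2) permits. If $v$ is a hole, use a parent contribution of value zero.

By (M1), the certificates sum to $\gamma$, and the total in the old coordinates is $t-e^*$, where

$$e^*=\sum_{\text{holes with }j\notin E}(s_j^\circ-r_j)\in qC .$$

A change is counted only if $v$ was cut or $s_j^\circ\ne s_j$. By (M3), both counters are in the allowed ranges.

(ii) The hole constraints show that $\Lambda$ contains at most $q$ holes. Decompose the chosen table entries into their old parts and the contributions defined above. For $v\in\Lambda$ and $j=(v,z_v)$, define $u_v\in S_j$ by

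$$u_v=\begin{cases}\text{the value } s \text{ chosen at the port},&j\in E,\\ \text{the element } s \text{ chosen at the parent},&j\notin E\text{ and } v \text{ is not a hole},\\ r_j,&j\notin E\text{ and } v \text{ is a hole}.\end{cases}$$

If $v$ is not a hole, its port and parent together contribute the value $u_v$. If $v$ is a hole, they contribute $u_v$ plus an element of $C$. Thus the old parts and the $u_v$ sum to $t-e^*-e$ for some $e\in qC$.

Since $e^*+e\in2qC$, we have $e^*+e=\sum_{\iota\in I}\gamma_\iota$ for some set $I$. Whenever the certificate chosen at the port of $v$ has a non-zero coordinate in $I$, add that coordinate to $u_v$. The new value still lies in $S_j$. The certificates sum to $\gamma$, so the total is now exactly $t$.

Choose $x_v\in z_v$ with $u_v\in T_v(x_v)$, taking $x_v=x_{p(v)}$ if possible. Then $v$ is cut only if it is a hole, an exception or a counted change. The counters cannot wrap around, so at most $q+n_1+n_2\le(2P+2)q$ variables are cut. Their weight is at most $(2P+2)Q$. $\square$

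We can now state the algorithm. It tries every possibility at each choice and returns the cheapest solution found.

> **Algorithm** for sorts with at most $k$ elements
>
> 1. Choose one of the forest systems of Lemma 4.
> 2. Group its big variables into batches of equal depth and equal weight. In order of decreasing depth, remove each batch by Lemma 5, choosing one of the resulting systems.
> 3. Solve the remaining system by the algorithm for $k-1$, with budget $B_1$. Discard the result unless its cost is at most $Q$.
> 4. Undo the removals in reverse order, and then undo Lemma 4.

**Proof of Theorem 2.** We use induction on $k$. For $k=1$ there is only one labeling, and entries with the required sum are found by dynamic programming over $\mathbb G$.

Let $k\ge2$. It suffices to treat finite weights. Indeed, suppose that case has ratio $\rho$. Replace $\infty$ by $2^{\kappa\lambda}$, with a constant $\kappa$ so large that $\rho(\kappa\lambda)2^\lambda<2^{\kappa\lambda}$ for all $\lambda\ge2$. The returned solution then violates none of these constraints.

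A forest system from Lemma 4 has $O(\lambda)$ depths and $O(\lambda)$ different weights, so there are $O(\lambda^2)$ batches. Each batch adds one counter to $\mathbb G$. Hence $\log|\mathbb G|=O(\lambda^3)$ throughout, and all bounds in Lemma 5 are polynomial in $\lambda$.

It follows that the final systems have size at most some $\lambda'=\mathrm{poly}(\lambda)$, with $B_1\le2^{\lambda'}$, and that $\lambda'$ does not depend on $Q$. We may therefore set

$$Q=\rho_{k-1}(\lambda')\,B_1 .$$

There are $2^{\mathrm{poly}(\lambda)}$ sequences of choices, and each takes time $2^{\mathrm{poly}(\lambda)}$.

Suppose that a solution of cost at most $B$ exists. By Lemma 4(ii) and repeated use of Lemma 5(i), some final system has a solution of cost at most $B_1$. All its variables are small, so the recursive call returns a solution of cost at most $Q$.

Undoing a batch changes no existing label, and so it leaves the cost unchanged. Lemma 5(ii) therefore applies to every batch, and the total cut weight is at most $\mathrm{poly}(\lambda)Q$. By Lemma 4(i), we obtain a solution of the original system with cost at most $\mathrm{poly}(\lambda)B$. $\square$

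## 6. Constrained set programs and constant factors

For two labels, no absorption is needed. The next result extends the bisection algorithm of Räcke (2008) to cannot-link constraints. It also extends the logarithmic ratio for unique games (Gupta & Talwar, 2006) to exact volume constraints.

**Theorem 4.** *Suppose that every relation in $\mathrm{Rel}(\Gamma)$ is a conjunction of unary constraints and constraints $x_v=\pi(x_u)$ with permutations $\pi$. Then $\mathrm{FP}(\Gamma)$ has a deterministic polynomial-time $O(\log n)$-approximation. This includes every admissible language on two labels.*

**Proof.** Use these conjuncts in place of the projections in the proof of Theorem 1(a). After rounding, replace infinite weights by a polynomially bounded number that exceeds the cost guaranteed below.

Apply Step 2 of Lemma 4 to all permutation constraints. This loses a factor $O(\log n)$ and leaves a forest with equality constraints and unary constraints. A dynamic program indexed by a node, its label and the volume of its subtree solves this instance for every volume, in time $N^{O(K+1)}$.

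On two labels, Lemma 2(a) shows that each closed binary relation is empty, a product or a bijection. Together with Proposition 2, this gives the last statement. $\square$

Finally, we ask when the ratio can be constant. Call $\Gamma$ *flat* if

$$\mathrm{Zero}(f)=\mathrm{Fin}(f)\cap\prod_i\mathrm{pr}_i\,\mathrm{Zero}(f)\qquad\text{for all }f\in\Gamma .$$

**Theorem 5.** *Let $\Gamma$ be admissible. If it is flat, then $\mathrm{FP}(\Gamma)$ has a constant-factor approximation in quasi-polynomial time. If it is not flat and $K\ge2$, then minimum bisection and uniform sparsest cut reduce to $\mathrm{FP}(\Gamma)$ with a constant-factor loss.*

**Proof.** Suppose that $\Gamma$ is flat. On labelings of finite cost, $\widehat R$ is within a constant factor of the violated weight of the unary constraints $\mathrm{pr}_i\,\mathrm{Zero}(f_e)$. Round these weights as before, and record their violated total in an extra group coordinate. Only hard constraints remain. Apply Theorem 2 with $B=0$ for each value of the extra coordinate.

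Suppose that $\Gamma$ is not flat. By Proposition 2, there are $f$ and two coordinates whose projections $Z\subseteq F$ of $\mathrm{Zero}(f)$ and $\mathrm{Fin}(f)$ satisfy

$$(a,b),(a',b')\in Z,\qquad(a,b')\in F\setminus Z$$

for some labels. Lemma 2(a) gives $(a',b)\in F\setminus Z$ as well. Minimizing $f$ over its other coordinates thus gives cost zero on the two pairs in $Z$, and positive finite cost on the two mixed pairs.

Given a weighted graph, create a variable with allowed labels $\{a,a'\}$ for each vertex and a variable with allowed labels $\{b,b'\}$ for each edge. Join each edge variable to both of its endpoints by $f$, using the edge weight and fresh variables in the other coordinates. For fixed vertex labels, the least cost is within a constant factor of the cut.

One volume counts the variables with disallowed labels and is required to be zero. A second volume counts the vertices labeled $a$. Prescribing this count gives bisection. Dividing by the product of the two side sizes gives uniform sparsest cut. $\square$

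A recent preprint (OpenAI, 2026) proves that uniform sparsest cut is NP-hard to approximate within every constant. Given that result, and unless NP has quasi-polynomial algorithms, finite languages fall into exactly three classes with respect to quasi-polynomial time:

- Flat admissible languages have a constant ratio.
- The other admissible languages have a polylogarithmic ratio but no constant one.
- The remaining languages do not even have the ratio $2^N$.

The exponents in Theorem 1(a) grow with the number of labels. We do not know whether the ratio $O(\log n)$ and the polynomial running time of Theorem 4 extend to all admissible languages.
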